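# LIMITS TO THE LAW OF THE ITERATED LOGARITHM FOR SMOOTHED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

### Abstract

Mack obtained a pointwise law of the iterated logarithm for the empirical process convolved with distribution functions $W_n$ tending to the unit mass at 0, at points where $0<F(x)<1$. We examine how far both hypotheses can be relaxed.

Let $W_n$ take values in $[0,1]$, pass from 0 to 1 within a shrinking window $[-a_n,a_n]$, and have total variation at most $v_n$. Suppose $a_n\min(v_n,\frac12\log n)/\log\log n\to c$. At points where the density $f$ is positive and continuous, the law holds for all such sequences if and only if $c=0$. If $v_n/\log n$ tends to 0 or $\infty$, the largest possible constant is $\sqrt{F(1-F)}+\sqrt{cf}$.

Next let $W_n$ be as in Mack's theorem, let $F(x)$ be 0 or 1, and let the standard deviation be at least $(\log n)^{-c}$, $c>0$. The largest possible constant for the standardized process is the root $\lambda>\sqrt c$ of $\lambda^2-3(c\lambda)^{2/3}+2c=1$.

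We also show that the general criterion of Hall, in the form applied by Mack, is false. We compute the true upper limit under its hypotheses and find the sharp growth condition that repairs it.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a distribution function (d.f.) $F$ with density $f$. Write $F_n$ for the empirical d.f. and $Z_n=n^{1/2}(F_n-F)$. Nonrandom functions $W_n$ define a smoothed estimate and a smoothed process,

$$\hat F_n(x)=\frac1n\sum_{i=1}^nW_n(x-X_i),\qquad \hat Z_n=n^{1/2}(\hat F_n-E\hat F_n).$$

Mack [11] calls $\{W_n\}$ a Heaviside sequence when it consists of d.f.'s converging weakly to the unit mass at 0. Put $\ell_n=\log\log n$ and $s(x)=[F(x)(1-F(x))]^{1/2}$. His first theorem says that, for every Heaviside sequence and every $x$ with $0<F(x)<1$,

$$\limsup_{n\to\infty}\ \pm(2\ell_n)^{-1/2}\hat Z_n(x)=s(x) \tag{1}$$

with probability one. No relation between successive smoothers is assumed.

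The proof in [11] appeals to Theorem 1 of Hall [7], in the following form. Let $g_n$ be functions of finite total variation $V(g_n)$, and put

$$\sigma_{mn}=\operatorname{cov}[g_m(X_1),g_n(X_1)],\qquad \sigma_n^2=\sigma_{nn}>0,\qquad \rho_n=V(g_n)/\sigma_n .$$

The conditions

$$\rho_n^2(\log n)^4/(n\ell_n)\to0, \tag{H1}$$

$$\sigma_{mn}/\sigma_n^2\to1\quad\text{as } m,n\to\infty,\ m/n\to1, \tag{H2}$$

are to imply that, with probability one,

$$\limsup_{n\to\infty}\ \pm(2\sigma_n^2\ell_n)^{-1/2}\int g_n\,dZ_n=1. \tag{2}$$

Taking $g_n=W_n(x-\cdot)$, this would improve (1) in two directions. It would admit signed smoothers with variation nearly as large as $n^{1/2}$. It would also cover the excluded points, where $\sigma_n\to0$.

Both improvements are false, and so is the implication from (H1) and (H2) to (2). Theorem 1 below gives the actual value of the left side of (2) under these conditions. Theorems 2 and 3 give worst-case constants in the two directions. Theorem 4 shows that the sharp replacement for (H1) is $\rho_n=O(\ell_n)$, or $\log\rho_n=O(\ell_n)$ for monotone functions. The statement (1) itself remains true. Our examples concern the implication displayed above, and not the laws for particular density estimates in [7].

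Much is known when the variation stays bounded. Winter [16] proved the Chung–Smirnov property for smoothed d.f.'s. Yukich [17], van der Vaart [14], and Giné and Nickl [6] studied weak convergence, the last allowing signed kernels. Deheuvels and Mason [3] and Arcones [1] proved laws of the iterated logarithm for local empirical processes and triangular arrays, under structural or equicontinuity conditions that cover a fixed kernel. It is also familiar that changing weights need some control in such laws; see Lai and Wei [9]. We have not found the thresholds or constants below, or a counterexample under (H1) and (H2), in earlier work.

The reduction to a Gaussian problem follows [7], and the blocking is classical. Lemma 3 uses the decomposition of Neveu and Pitman [12], and is a dual form of the law of large numbers for truncated variation [10]. Theorem 3 uses a distribution from order-restricted inference [13].

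## 2. Main Results and Remarks

We abbreviate "with probability one" to "w.p.1". Conditions on sequences are required only for large indices. Put

$$I_k=\{n:2^k\le n<2^{k+1}\},\qquad t_k=(2\log k)^{1/2},\qquad Z_n[g]=\int g\,dZ_n .$$

Then $(2\ell_n)^{1/2}\sim t_k$ on $I_k$. We often identify $g$ with $g\circ F^{-1}$ on $(0,1)$, which preserves monotonicity and does not increase variation. With $B$ a Brownian motion, let

$$G(g)=\int_0^1g\,dB-B(1)\int_0^1g .$$

This process has the covariance of $Z_n[\cdot]$. Over functions with $\int|g|\le1$, replacing $G(g)$ by $\int g\,dB$ changes an expected supremum by at most 1.

We use three standard facts. First, if $M$ is the finite supremum of a separable centered Gaussian process with variances at most $\tau^2$, then (see [2])

$$\operatorname{var}M\le\tau^2,\qquad P(M>EM+u)\le e^{-u^2/(2\tau^2)}\quad(u\ge0). \tag{3}$$

Second, apply the Kiefer process approximation of Komlós, Major and Tusnády [8] and integrate by parts. On a suitable space there are independent copies $G_i$ of $G$ such that, with $S_n=G_1+\dots+G_n$,

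$$\sup_{V(g)\le1}\big|n^{1/2}Z_n[g]-S_n(g)\big|=O((\log n)^2)\quad\text{w.p.1}. \tag{4}$$

Third, for $q=2^r$, cut $I_k$ into $q$ equal runs of consecutive integers, called *pieces*. Lévy's maximal inequality on each piece gives, for $t>0$ and any class $\mathcal G$ of uniformly bounded variation,

$$P\Big\{\max_{n\in I_k}\sup_{\mathcal G}n^{-1/2}S_n(g)>(1+q^{-1})t\Big\}\le2q\,P\Big\{\sup_{\mathcal G}G(g)>t\Big\}. \tag{5}$$

Given $\{g_n\}$, define

$$h_n=\frac{g_n-Eg_n(X_1)}{\sigma_n},\qquad M_k=\max_{n\in I_k}G(h_n),\qquad w_k=EM_k\ge0 .$$

**THEOREM 1.** *Under* (H1) *and* (H2), *the left side of* (2) *equals, w.p.1,*

$$L=\inf\Big\{\lambda>0:\ \sum_k\exp\big[-\tfrac12(\lambda t_k-w_k)_+^2\big]<\infty\Big\},$$

*where $\inf\emptyset=\infty$. In particular,*

$$1+\liminf w_k/t_k\ \le\ L\ \le\ 1+\limsup w_k/t_k . \tag{6}$$

**LEMMA 1.** *Under* (H1) *alone, the left side of* (2) *equals, w.p.1, the infimum of those $\lambda>0$ for which $\sum_kP(M_k>\lambda t_k)<\infty$. This infimum is at least 1.*

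PROOF. By (4) and (H1) we may replace $Z_n[h_n]$ by $n^{-1/2}S_n(h_n)$. By symmetry it suffices to treat the plus sign. If the series converges, then (5) and the Borel–Cantelli lemma bound the upper limit by $(1+q^{-1})\lambda$ for every $q$.

Suppose it diverges. Choose pieces $Q_k\subset I_k$ with

$$P\Big\{\max_{n\in Q_k}G(h_n)>\lambda t_k\Big\}\ge q^{-1}P(M_k>\lambda t_k).$$

Let $n_k=\min Q_k$ and $U_k=S_{n_k}-S_{2^{k-r}}$. Let $N_k$ be the first index in $Q_k$ maximizing $U_k(h_n)$. The events

$$U_k(h_{N_k})>\lambda t_k(n_k-2^{k-r})^{1/2}$$

have divergent total probability, and are independent within each residue class of $k$ modulo $r+1$. Hence infinitely many occur w.p.1.

Given $U_k$, the remainder $S_{N_k}(h_{N_k})-U_k(h_{N_k})$ is centered normal with variance at most $2^{k+1}/q$. By Borel–Cantelli it eventually exceeds $-2t_k(2^{k+1}/q)^{1/2}$. The upper limit is therefore at least

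$$\lambda\Big(\frac{q-1}{q+1}\Big)^{1/2}-3q^{-1/2}.$$

Let $q\to\infty$. Finally, $M_k$ is at least a standard normal variable, so the series diverges for $\lambda<1$. ∎

PROOF OF THEOREM 1. Put $u_k=(\lambda t_k-w_k)_+$. By (3), $P(M_k>\lambda t_k)\le e^{-u_k^2/2}$. Lemma 1 shows that the upper limit is at most $L$.

For the converse, fix $0<\varepsilon<1$. By (H2) there is a $q$ such that, for large $k$, all correlations within a piece are at least $1-\varepsilon$. The maximum over each piece has variance at most 1. Hence some piece $Q$ satisfies

$$E\max_{n\in Q}G(h_n)\ge w_k-\sqrt q . \tag{7}$$

Let $\xi=G(h_{\min Q})$. For $n\in Q$ write $G(h_n)=r_n\xi+Y_n$, where $1-\varepsilon\le r_n\le1$ and $(Y_n)$ is independent of $\xi$. Then $E\max Y_n\ge w_k-\sqrt q-1$. By (3) and Chebyshev's inequality, $\max Y_n\ge w_k-\sqrt q-3$ with probability at least $3/4$.

Independently, $\xi>(1-\varepsilon)u_k$ with probability at least $c_\varepsilon e^{-u_k^2/2}$, where $c_\varepsilon>0$. Since $w_k+u_k\ge\lambda t_k$,

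$$P\big\{M_k>(1-\varepsilon)^2\lambda t_k-\sqrt q-3\big\}\ge\tfrac34c_\varepsilon e^{-u_k^2/2}.$$

For $\lambda<L$ these probabilities have a divergent sum. Apply Lemma 1, and let $\varepsilon\downarrow0$ and $\lambda\uparrow L$. Comparison with $\sum k^{-\gamma}$ gives (6). ∎

We now turn to signed smoothers. Let $0<a_n\to0$ and $v_n\ge1$. Denote by $\mathcal H(a,v)$ the set of sequences of right-continuous functions $W_n:\mathbb R\to[0,1]$ such that

$$W_n=0\ \text{on }(-\infty,-a_n),\qquad W_n=1\ \text{on }[a_n,\infty),\qquad V(W_n)\le v_n .$$

Call $x$ *regular* if $f$ is positive and continuous at $x$.

**THEOREM 2.** *Put $\bar v_n=\min(v_n,\frac12\log n)$, and suppose $a_n\bar v_n/\ell_n\to c\in[0,\infty]$.*

(i) *For every sequence in $\mathcal H(a,v)$ and every regular $x$, w.p.1,*

$$\limsup_{n\to\infty}\ \pm(2\ell_n)^{-1/2}\hat Z_n(x)\le s(x)+\sqrt{cf(x)}. \tag{8}$$

*Equality holds if $c=0$.*

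(ii) *If $v_n/\log n$ tends to $0$ or to $\infty$, then one sequence in $\mathcal H(a,v)$ gives equality in* (8) *for every $F$ and every regular $x$.*

(iii) *Without that restriction, one sequence in $\mathcal H(a,v)$ makes the left side of* (8) *at least $s(x)+\sqrt{cf(x)/(2\pi)}$ for every $F$ and every regular $x$.*

*The sequences in* (ii) *and* (iii) *satisfy* (H1) *and* (H2) *at every regular point.*

**COROLLARY 1.** *If $v_n=O(\ell_n)$, then* (1) *holds at regular points throughout $\mathcal H(a,v)$, for every $a_n\to0$. If $v_n/\ell_n\to\infty$, there are $a_n\to0$ and a sequence in $\mathcal H(a,v)$ for which the left side of* (1) *is infinite w.p.1 at each regular point of every $F$.*

**COROLLARY 2.** *In Theorem 2, let $f$ be uniformly continuous, $v_n=o(\log n)$ and $c<\infty$. Then every sequence in $\mathcal H(a,v)$ satisfies, w.p.1,*

$$\limsup_{n\to\infty}\,(2\ell_n)^{-1/2}\sup_x|\hat Z_n(x)|\le\sup_x\big[s(x)+\sqrt{cf(x)}\big],$$

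*and the sequence in* (ii) *gives equality.*

(For $c=0$ the right side is the Chung–Smirnov constant $1/2$, in agreement with Corollary 3 of [11].)

The proof needs three lemmas. For $\rho\ge2$, let $\mathcal B(\rho)$ consist of the functions on $(0,1)$ with mean zero and variation at most $\rho$. Let $\mathcal M(\rho)$ consist of those members which have $\|h\|_2\le1$ and are monotone on each side of a given point.

**LEMMA 2.** *Let $(\mathcal G,D)$ be $(\mathcal B(\rho),\rho)$ or $(\mathcal M(\rho),\log\rho)$. There is an absolute constant $C$ such that every subset of $\mathcal G$ has an $L^2$ $\delta$-net with at most $e^{CD/\delta}$ elements, and*

$$E\sup\{G(h-h'):\ h,h'\in\mathcal G,\ \|h-h'\|_2\le\delta\}\le C\sqrt{\delta D}. \tag{9}$$

PROOF. Monotone functions with values in $[0,1]$ have $L^2$ metric entropy at most $C/\delta$ [15, Theorem 2.7.5]. By Jordan decomposition, functions whose supremum norm and variation are $O(D)$ have entropy $O(D/\delta)$. This covers $\mathcal B(\rho)$.

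For $\mathcal M(\rho)$, bisect each of the two intervals of monotonicity. Keep bisecting the cells at their ends until these have length at most $\rho^{-2}$. This gives $m=O(\log\rho)$ cells $J_i$. For $h\in\mathcal M(\rho)$ put $b_i=|J_i|^{1/2}\sup_{J_i}|h|$.

An end cell has $b_i\le1$, since $|h|\le\rho$. Any other cell has two neighbours of at least half its length, so monotonicity gives $b_i^2\le2\int_{J_{i-1}\cup J_{i+1}}h^2$. Thus $\sum b_i^2\le8$.

Now rescale each cell to length $1/m$ and multiply $h$ there by $(m|J_i|)^{1/2}$. This is a linear isometry of $L^2$ that does not depend on $h$. The image of $h$ has supremum norm and variation at most $4\sqrt m\sum b_i=O(m)$. The entropy bound follows.

In both cases Dudley's inequality [15, Corollary 2.2.8] gives (9). ∎

**LEMMA 3.** *Let $\Phi(v)$ be the supremum of $\int_0^1g\,dB$ over $0\le g\le1$ with $V(g)\le v$. Then $E\Phi(v)\sim\sqrt v$ as $v\to\infty$. The same holds if $g$ may take only the values 0 and 1.*

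PROOF. Fix $\eta>0$ and divide time into alternating phases. An up phase ends when $B$ falls $\eta$ below its running maximum in that phase. A down phase ends when $B$ rises $\eta$ above its running minimum in that phase.

The distance from the running extremum is a reflected Brownian motion, so the durations are i.i.d. with mean $\eta^2$. The advances of the running extremum are also i.i.d., and have mean $\eta$ by optional stopping.

Let $A$ be the running maximum minus $\eta/2$ in up phases, and the running minimum plus $\eta/2$ in down phases. Then $A$ is continuous and $|A-B|\le\eta/2$. Let $A^+$ be its upward variation on $[0,1]$. Integration by parts gives

$$\Phi(v)\le A^++\tfrac12\eta(v+2).$$

By scaling, Wald's identity and the elementary renewal theorem, $EA^+\le(1+o(1))/(2\eta)$ as $\eta\to0$. The choice $\eta=v^{-1/2}$ proves the upper bound.

For the lower bound take $\eta=(1-\varepsilon)v^{-1/2}$. Consider the first $\lfloor v/2\rfloor$ intervals running from the minimum of a down phase to the maximum of the next up phase. The increments of $B$ over them are i.i.d. with mean $2\eta$. By the law of large numbers, with probability tending to one these intervals lie in $[0,1]$ and the increments total at least $(1-2\varepsilon)\sqrt v$. Take $g$ to be the indicator of their union on this event, and $g=0$ otherwise. ∎

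**LEMMA 4.** *For each $\varepsilon>0$ there is a $p_0>0$ such that w.p.1, for all large $n$,*

$$|Z_n[R]|\le(1+\varepsilon)\sqrt{pv}+\varepsilon\sqrt{\ell_n}$$

*whenever $|R|\le\frac12$, $R$ vanishes off an interval of $F$-measure $p\le p_0$, and $V(R)\le v$ for an integer $1\le v\le\log n$.*

PROOF. Work on $(0,1)$. A test interval of order $j$ has endpoints in $j^{-2}\mathbb Z$ and length at most $1/j$. There are at most $j^4$ of them. An interval of sufficiently small length $p$ lies in a test interval of order $\lfloor1/(2p)\rfloor$ and length at most $(1+\varepsilon)p$.

Fix a test interval $J$ of order $j$ and an integer $v\le k$. Consider the functions $R$ supported on $J$ with $|R|\le\frac12$ and $V(R)\le v$. This class is symmetric under change of sign. Applying Lemma 3 to $R+\frac12$ on $J$ gives

$$E\sup G(R)\le(1+\varepsilon)\sqrt{|J|v}+C_\varepsilon .$$

By (3), the supremum exceeds its mean by $\varepsilon t_k$ with probability at most $k^{-\varepsilon^2j}$. Moreover,

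$$\sum_{k\ge2}\ \sum_{j\ge4/\varepsilon^2}k\,j^4k^{-\varepsilon^2j}<\infty .$$

Apply (5) with $q>1/\varepsilon$, then Borel–Cantelli and (4). Starting from a smaller $\varepsilon$ gives the stated bound. ∎

PROOF OF THEOREM 2. (i) We may assume $c<\infty$. Let $g_n=W_n(x-\cdot)$ and $J_n=[x-a_n,x+a_n]$. The $F$-measure of $J_n$ is $p_n=(2f(x)+o(1))a_n$. We have

$$\hat Z_n(x)-Z_n(x)=Z_n[R_n]-Z_n[R_n'],$$

where $R_n=(g_n-\frac12)1_{J_n}$ and $R_n'=(1_{(-\infty,x]}-\frac12)1_{J_n}$. Since $V(R_n')=2$, Lemma 4 gives $Z_n[R_n']=o(\sqrt{\ell_n})$.

For indices with $v_n\le\frac12\log n$, apply Lemma 4 to $R_n$, whose variation is at most $v_n+1$. For the remaining indices, note that $\operatorname{var}R_n(X_1)\le p_n/4$. Bernstein's inequality and Borel–Cantelli give, eventually,

$$|Z_n[R_n]|\le\big[(1+\varepsilon)\tfrac12p_n\log n\big]^{1/2}+O(n^{-1/2}\log n).$$

Together these bounds yield

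$$\limsup\,(2\ell_n)^{-1/2}|\hat Z_n(x)-Z_n(x)|\le\sqrt{cf(x)}\quad\text{w.p.1}. \tag{10}$$

The classical law for $Z_n(x)$ now proves (i).

(ii), (iii) For $c=0$ take $W_n=1_{[0,\infty)}$. Let $c>0$. Then $\bar v_n\to\infty$, and $1/a_n\le k$ on $I_k$ for large $k$. So $\lceil1/a_n\rceil$ has a constant value $1/\alpha_k$ on some $I_k'\subset I_k$ with $|I_k'|\ge2^k/k$. On $I_k'$ we have $\alpha_k\le a_n$ and $\alpha_k\sim a_n$. Let $\nu_k$ and $\bar\nu_k$ be the minima of $v_n$ and $\bar v_n$ over $I_k'$. Then

$$\alpha_k\bar\nu_k/\log k\to c .$$

A *pattern* is a function equal to 0 left of $-\alpha_k$, to 1 from $\alpha_k$ on, and to 0 or 1 on each of $m$ equal cells of $[-\alpha_k,\alpha_k)$. For $n\in I_k'$ we let $W_n$ run through a list of patterns specified below, with repetitions if necessary. For other $n$ we take $W_n=1_{[0,\infty)}$. The lists do not depend on $F$ or $x$.

At a regular point $x$, the window has $F$-measure $p\sim2f(x)\alpha_k$. Its cells have measure $(1+o(1))p/m$, uniformly. Put $E_k=E\max_{n\in I_k'}\int g_n\,dB$.

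*Case $v_n=o(\log n)$.* Take $m=\lfloor\sqrt{k\nu_k}\rfloor$ and list all patterns with at most $\nu_k-2$ interior jumps. The list fits into $I_k'$ because $m=o(k)$. Rescale the window, in the quantile scale, to $[0,1]$. Moving the jumps of a 0–1 function with at most $\nu_k-2$ jumps to the grid changes it by $O(\sqrt{\nu_k/m})=o(1)$ in $L^2$. By (9), this lowers the expected supremum in Lemma 3 by only $o(\sqrt{\nu_k})$. Hence

$$E_k\ge(1-o(1))\sqrt{p\bar\nu_k}. \tag{11}$$

*Case $v_n/\log n\to\infty$.* Take $m=\lfloor\min(\nu_k-2,k^2)\rfloor$, so that $m/k\to\infty$. By Hoeffding's inequality, two independent uniformly random patterns differ in fewer than $m/2-\sqrt{km}$ cells with probability at most $e^{-2k}$. Since $4^ke^{-2k}<1$, there is a list of $|I_k'|$ patterns in which no pair does so.

For this list, the differences of the variables $\int g_n\,dB$ have variance at least $(\frac12-o(1))p$. The Sudakov–Fernique comparison with independent normal variables of variance $(\frac14-o(1))p$ gives

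$$E_k\ge(1-o(1))\tfrac12\sqrt{2p\log|I_k'|},$$

which is again (11).

*General case.* Take $m=\lfloor\bar\nu_k\rfloor-2$ and list all $2^m\le|I_k'|$ patterns. The maximum selects the cells on which $B$ has a positive increment. Thus $E_k\sim\sqrt{p\bar\nu_k/(2\pi)}$.

In every case the sequence belongs to $\mathcal H(a,v)$ and $V(W_n)\le k^2+1$. Also $g_n\to1_{(-\infty,x]}$ in $L^2(F)$, so $\sigma_n\to s(x)>0$. Hence (H1) and (H2) hold, and

$$w_k\ge(1-o(1))E_k/s(x)-O(1).$$

Since $\sqrt{p\bar\nu_k}/t_k\to\sqrt{cf(x)}$, the lower bound in (6) proves (ii) and (iii). ∎

Corollary 1 follows from (i), and from (iii) with $a_n=(\ell_n/\bar v_n)^{1/2}$.

For Corollary 2, the derivation of (10) uses only Lemma 4. It therefore holds uniformly in $x$, including points where $f(x)=0$. Finkelstein's theorem [5] gives $|Z_n(x)|\le(2\ell_n)^{1/2}(s(x)+o(1))$ uniformly in $x$, w.p.1. This proves the upper bound. Equality follows from (ii), and from (10) where $f(x)=0$.

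We return to Heaviside sequences of d.f.'s and take up the points excluded from (1). For $c>0$ put

$$\psi(\lambda)=\lambda^2-3(c\lambda)^{2/3}+2c .$$

On $[\sqrt c,\infty)$ this function increases from 0 to $\infty$ and is less than $\lambda^2$. It therefore takes the value 1 at a unique point $\Lambda(c)$ of this interval, and $\Lambda(c)>1$. For example, $\Lambda(1/4)=\sqrt2$.

**THEOREM 3.** *Let $F(x)\in\{0,1\}$ and $0<c<\infty$. Let $\{W_n\}$ be a Heaviside sequence of d.f.'s for which the standard deviation $\sigma_n$ of $\hat Z_n(x)$ is at least $(\log n)^{-c}$. Then, w.p.1,*

$$1\le\limsup_{n\to\infty}\ \pm(2\sigma_n^2\ell_n)^{-1/2}\hat Z_n(x)\le\Lambda(c).$$

*For every such $F$, $x$ and $c$, the upper bound is attained by a Heaviside sequence with $\sigma_n=(\log n)^{-c}$.*

PROOF OF THEOREM 3. Let $\chi_m$ be the supremum of $G(h)$ over nonincreasing step functions on $m$ equal cells of $(0,1)$, with mean zero and $\|h\|_2\le1$. This is the length of the projection of a standard normal vector onto the cone of nonincreasing vectors with sum zero.

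Its square is Bartholomew's statistic. It has the chi-square distribution with $D-1$ degrees of freedom, where $D$ is random with generating function $\prod_{j=1}^m(y+j-1)/j$ [13, Sections 2.3 and 2.4]. Thus, for $\theta<\frac12$ and $y=(1-2\theta)^{-1/2}$,

$$Ee^{\theta\chi_m^2}=\prod_{j=2}^m\Big(1+\frac{y-1}{j}\Big)=m^{y-1+o(1)}.$$

Suppose $\log m\sim2c\log k$. On the scale $\log k$, the limiting cumulant function is $2c[(1-2\theta)^{-1/2}-1]$ for $\theta<\frac12$, and is infinite otherwise. It is lower semicontinuous, smooth on its domain and steep. For $\lambda>\sqrt c$ its Legendre transform at $2\lambda^2$ is

$$\sup_{y>0}\big[\lambda^2(1-y^{-2})-2c(y-1)\big]=\psi(\lambda),$$

attained at $y^3=\lambda^2/c$. The Gärtner–Ellis theorem [4, Theorem 2.3.6] gives

$$P(\chi_m>\lambda t_k)=k^{-\psi(\lambda)+o(1)}\qquad(\lambda>\sqrt c). \tag{12}$$

Now suppose $\log r_k\sim c\log k$. Let $\mathcal D_k$ consist of the nonincreasing members of $\mathcal M(r_k)$ with $\|h\|_2=1$, and put $\Gamma_k=\sup_{\mathcal D_k}G(h)$. Let $\Omega_k$ be the supremum in (9) for the class $\mathcal M(r_k)$ and any $\delta=\delta_k\to0$. By (9) and (3),

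$$\sum_kP(\Omega_k>\varepsilon t_k)<\infty\quad\text{for every }\varepsilon>0. \tag{13}$$

A step function of norm 1 on $m$ equal cells has variation at most $2\sqrt m$ if it is monotone. So $\max(\Gamma_k,0)\ge\chi_m$ for $m=\lfloor r_k^2/4\rfloor$. Conversely, averaging $h\in\mathcal D_k$ over $m$ equal cells changes it by at most $r_k/\sqrt m$ in $L^2$. So $\Gamma_k\le\chi_m+\Omega_k$ for $m=\lceil r_k^2\log r_k\rceil$ and $\delta_k=(\log r_k)^{-1/2}$. By (12) and (13),

$$\sum_kP(\Gamma_k>\lambda t_k)\ \text{ converges for }\lambda>\Lambda(c)\text{ and diverges for }\lambda<\Lambda(c). \tag{14}$$

For a sequence as in the theorem, (H1) holds and $h_n\in\mathcal D_k$ on $I_k$, with $r_k=k^c$. Both inequalities follow from Lemma 1 and (14).

For attainment, assume by reflection that $F(x)=0$, and take $r_k=k^c/\log k$. By Lemma 2, $\mathcal D_k$ has a $k^{-1/2}$-net with fewer than $2^k$ elements for large $k$. Let $h_n$, $n\in I_k$, run through this net, using left-continuous versions on $[0,1]$. Define

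$$W_n(u)=(\log n)^{-c}\big[h_n(F(x-u))-h_n(1)\big]\quad(u<0),\qquad W_n(u)=1\quad(u\ge0). \tag{15}$$

Since $(\log n)^{-c}r_k\to0$, these are d.f.'s for large $n$ and form a Heaviside sequence. All observations exceed $x$ w.p.1, so $\hat Z_n(x)=(\log n)^{-c}Z_n[h_n]$. Finally, $M_k\ge\Gamma_k-\Omega_k$ with $\delta_k=k^{-1/2}$. Lemma 1, (13) and (14) show that the upper limit is $\Lambda(c)$. ∎

The last theorem identifies the condition that should stand in place of (H1).

**THEOREM 4.** *Assume* (H2). *Then* (2) *holds in either of the following cases:*

(i) $\rho_n=O(\ell_n)$;

(ii) $\log\rho_n=O(\ell_n)$, *and all the $g_n$ are monotone on each side of one fixed point.*

*For every $F$ and every $\omega_n\to\infty$, both assertions fail if $O(\ell_n)$ is replaced by $O(\omega_n\ell_n)$. The counterexamples satisfy* (H1) *and* (H2), *have infinite upper limit w.p.1, and are monotone in case* (ii).

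PROOF OF THEOREM 4. Either hypothesis implies (H1). Given $\delta>0$, use (H2) to choose $q$ so that, for large $k$, the $h_n$ in any one piece are within $\delta$ of each other in $L^2$. In both cases Lemma 2 applies with $D=O(\log k)$. By (7) and (9),

$$w_k\le\sqrt q+C'\sqrt{\delta\log k},$$

where $C'$ does not depend on $\delta$. Thus $w_k=o(t_k)$, and (6) gives (2).

For sharpness it is enough to treat the uniform distribution, since the examples can be composed with $F$. In case (i), use Corollary 1 with $v_n=\omega_n\ell_n$.

In case (ii), choose integers $m=m_k\le\sqrt k$ with $m_{k+1}/m_k\to1$ and $m_k/\log k\to\infty$, growing slowly enough that $m_k\le\omega_n\ell_n$ on $I_k$. Put $\delta_k=(m_k^{-1}\log k)^{1/4}$. The functions

$$e_j=3^{-1/2}\,2^j\,1_{(4^{-j},\,4^{1-j}]}$$

are orthonormal. For $n\in I_k$ let $g_n$ run through the $2^m$ functions

$$m^{-1/2}\Big[2^{m+1}1_{[0,4^{-m}]}+\sum_{j=1}^m(1+\delta_k\eta_j)e_j\Big],\qquad\eta\in\{0,1\}^m. \tag{16}$$

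Each is nonincreasing, has mean $o(1)$, and is within $o(1)$ of $m^{-1/2}\sum_{j\le m}e_j$ in $L^2$. Hence $\sigma_n\to1$ and (H2) holds. Also $\log\rho_n\le m_k$ for large $k$, which gives (H1) and the required bound. Maximizing over $\eta$ gives

$$w_k\ge(1-o(1))\,\delta_k\sqrt{m_k/(2\pi)}-O(1).$$

Thus $w_k/t_k\to\infty$, and (6) completes the proof. ∎

**REMARKS.**

(a) For a Heaviside sequence of d.f.'s and $0<F(x)<1$, the ratio $\rho_n$ is bounded and (H2) holds. Theorem 4(i) therefore supplies the step needed in the proof of (1) in [11].

(b) Conditions (H1) and (H2) do not suffice even for Heaviside sequences of d.f.'s. At a point with $F(x)=0$, insert the functions (16) into (15), with the factor $n^{-1/4}$ in place of $(\log n)^{-c}$. Then $V(W_n)=1$ and $\sigma_n\sim n^{-1/4}$. Conditions (4) and (5) of [11] hold as printed, yet the left side of (2) is infinite.

(c) There is also a short counterexample among density estimates with a customary bandwidth. Let $F$ be uniform on $(0,1)$, $m=\lfloor n^{1/5}\rfloor$ and $j_n=1+(n\bmod m)$. Estimate $f(1/2)$ with bandwidth $1/m$ and kernel

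$$K_n(u)=\tfrac12\big[1+(\log m)^{-1/4}\cos(\pi j_nu)\big]1_{[-1,1]}(u).$$

These are symmetric probability densities converging uniformly to the rectangular kernel, so (H2) holds. Also $\rho_n=O(m^{3/2})=O(n^{3/10})$, which gives (H1). Each large block contains $m$ consecutive indices with the same bandwidth and orthogonal cosine terms. Hence $w_k$ is at least of order $k^{1/4}$, and the left side of (2) is infinite by (6).

(d) The jumps in the examples of Theorem 2 are inessential. They can be smoothed on a set of length $2^{-n}$ without increasing the variation or the window. By Borel–Cantelli this changes $\hat Z_n(x)$ by $o(1)$ w.p.1 at each regular point. Slowly shrinking windows are essential, however. If $a_n=o(\ell_n/\log n)$, then $c=0$, and (1) holds at regular points throughout $\mathcal H(a,v)$ however fast $v_n$ grows.

## 3. Open Questions

Three constants remain undetermined.

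(i) When $v_n/\log n$ has a finite positive limit, Theorem 2 determines the largest excess over $s(x)$ only up to a factor $\sqrt{2\pi}$. What is its exact value? In this range both the variation and the number of indices in a block restrict the construction.

(ii) In Theorem 3, suppose only that $\sigma_n\ge n^{-\gamma}$, with $0<\gamma<1/2$. What is the largest upper limit of $\hat Z_n(x)/(\sigma_n\sqrt{\log n})$?

(iii) If (H2) is dropped and $\rho_n\le c\,\ell_n$, what is the largest possible value of the left side of (2), as a function of $c$?
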